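# Convergence Rates for Multiple Proposal Quasi Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Schwedes and Calderhead proved that multiple proposal MCMC stays consistent under completely uniformly distributed (CUD) inputs if it has a coupling region. For its importance sampling version they observed a mean squared error (MSE) near $n^{-2}$, and asked whether a rate can be proved. We replace consistency by error bounds for independent proposals, fixed or adapted, and we need no coupling region. Let the sampler run for $L$ iterations with $N$ proposals each, and put $n=LN$. For the full period of a good congruential or shift register generator, we prove the deterministic error bound $O(Ln^{-1+\varepsilon})$. This gives the observed rate as $N$ grows. For shuffled low-discrepancy points we find the MSE with its constant: with $M$ samples per iteration it is asymptotic to $\operatorname{Var}_\pi(f)/(LM)+\sigma^2/(nN)$, where $\sigma^2$ is explicit and $M=\infty$ means importance sampling. Lower bounds show that the rate $n^{-2}$ is lost when $L$ grows like a power of $n$, and that adaptation can also destroy it.

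## 1 Introduction

An MCMC average over $n$ pseudo-random samples typically has an MSE of order $n^{-1}$, whereas quasi-Monte Carlo (QMC) rules on a cube come close to $n^{-2}$. One way to bring this gain to MCMC is to drive the chain with the entire output of a small random number generator.

Consistency under CUD inputs was proved for finite state spaces in [Che67, OT05, TO08], and for continuous ones in [CDO11]. Faster rates are known for contracting updates with no acceptance step [Che11, Liu23], and [DRZ16] proves the existence of good inputs for uniformly ergodic chains. For Metropolis–Hastings, the recent paper [DDPZ26] notes that the theory gives no rates for the CUD constructions used in practice. It proves rates for the different Array-RQMC method.

Schwedes and Calderhead [SC18] applied CUD inputs to the multiple proposal sampler of [Tje04, Cal14], calling the result MP-QMCMC. Their main theorem [SC18, Theorem 5.1] gives consistency without a rate. It assumes a coupling region, which they verify only for independent proposals. In their Section 6.2 they ask for a convergence rate for the importance sampling version, IS-MP-QMCMC. Two neighbouring cases are understood. With independent and identically distributed (IID) inputs the estimator has MSE $O(n^{-1})$ [CST+22]. With one iteration it is essentially self-normalised importance sampling, whose QMC error is bounded in [DRZ19, DH25].

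The obstacle is that the $N$ inputs of one iteration do not form a QMC point set. Only the union over all iterations does, yet each iteration normalises its weights separately. We show that this normalisation affects the estimate only at second order, and we then control the second-order term. To our knowledge, the rates in Table 1 are the first for MP-QMCMC. They concern proposals that depend on the past only through adaptation. Section 6.2 shows why some such restriction is needed.

**Table 1.** Squared errors in the regular models of Section 3.2.

| Result | Inputs | Adaptive | Squared error |
|---|---|---|---|
| Theorem 4.1 | linear generator | no | $O(L^2n^{-2+\varepsilon})$ |
| Theorem 4.2 | linear generator | yes | the same, after a pilot run |
| Proposition 4.3 | linear generator, IID selection | no | at least $cL/n^2$ on average |
| Corollary 5.2 | shuffled | no | $\sim \operatorname{Var}_\pi(f)/(LM)+\sigma^2L/n^2$ on average |
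| Proposition 5.3 | shuffled | yes, no pilot run | can be of order $n^{-1}$ |

Section 2 describes the driving sequences and Section 3 the sampler. Sections 4 and 5 contain the main results. The longer proofs are in the appendices.

## 2 Discrepancy and Driving Sequences

### 2.1 QMC background

For a finite family $Q\subset(0,1)^d$, let $Q\varphi$ be the average of $\varphi$ over $Q$, and let $D(Q)$ be the star discrepancy. We use $D(Q)\ge 1/(2|Q|)$ and the Koksma–Hlawka inequality $|Q\varphi-\int\varphi|\le V_{HK}(\varphi)D(Q)$, where $V_{HK}$ is the Hardy–Krause variation [Nie92]. Bounds containing $\varepsilon$ are meant for every $\varepsilon>0$.

Cut the inputs $u_1,\dots,u_n\in(0,1)^d$ into consecutive blocks $Q_1,\dots,Q_L$ of length $N$, and set
$$D_n=D(u_1,\dots,u_n),\qquad \delta_\ell=D(Q_\ell),\qquad \bar\delta^2=\frac1L\sum_{\ell=1}^L\delta_\ell^2 .$$

### 2.2 Linear driving sequences

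Call a map $\Xi:\mathbb F_q\to(0,1)^d$ *linear* in either of two cases:

* $q$ is prime and each $\lfloor q\,\Xi_j(z)\rfloor$ is an affine function of $z$ modulo $q$;
* $q=2^m$ and each of the first $m$ binary digits of each $\Xi_j(z)$ is an $\mathbb F_2$-affine function of $z$.

Write $D_q=D((\Xi(z))_{z\in\mathbb F_q})$ and $\Lambda=2+\log_2q$.

**Definition 2.1.** The inputs form a *linear driving sequence with $r$ breaks* if $q\le n+L+r$ and there are a linear $\Xi$, an $a\in\mathbb F_q^*$ and distinct $z_1,\dots,z_n\in\mathbb F_q$ with the following property. For all but at most $r$ indices $t$, we have $u_t=\Xi(z_t)$ and, if $t<n$, $z_{t+1}=az_t$.

Let $\alpha$ be a primitive element of $\mathbb F_q$. The $d$-tuples of the congruential generator with multiplier $\alpha$ satisfy $\lfloor q\,\Xi_j(z)\rfloor=\alpha^{j-1}z$; in this case put $s=1$. For a shift register generator with offset $s$ coprime to $q-1$, as in [CMNO12], the $i$th digit of $\Xi_j(z)$ is $\operatorname{Tr}(z\alpha^{(j-1)s+i-1})$.

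The scheme of [SC18, Section 2.1.5] passes $d$ times through the period and uses each tuple once. If $N$ is as large as possible for the given $L$, it satisfies Definition 2.1 with $a=\alpha^{sd}$ and $r=d+1$. The breaks are the prepended tuple and the last tuple of each pass. Digital shifts preserve linearity. A Cranley–Patterson rotation multiplies discrepancies by at most $4^d$, so it changes only the constants below.

**Lemma 2.2 (Block discrepancy).** *Every linear driving sequence with $r$ breaks satisfies*
$$D_n\le D_q+\frac{2r+1}{N},\qquad \bar\delta\le D_q+C_{d,r}\frac{\Lambda^{d+1}}{\sqrt N}.$$

*Proof.* See Appendix A. ∎

Call a family of generators *good* if $D_q=O(q^{-1+\varepsilon})$. Most are, by an averaging argument of Niederreiter [Nie92].

**Lemma 2.3.** *Consider congruential generators, or shift register generators with $m\le s\le 2m$. For all but a fraction $O(1/\Lambda)$ of the primitive elements $\alpha$, we have $D_q\le C_d\Lambda^{d+3}/q$.*

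*Proof.* See Appendix A. ∎

### 2.3 Shuffled driving sequences

A *shuffled* driving sequence is a fixed family of $n$ points in uniformly random order. This construction is due to Liao [Lia98], and its weak CUD property is established in [TO08].

## 3 MP-QMCMC with Independent Proposals

### 3.1 Algorithm description

Let $\pi$ be a positive density on $\Omega\subset\mathbb R^d$. We want to estimate $\mu=\pi(f)$. For $\theta$ in a subset $\Theta$ of a Euclidean space, let $\kappa_\theta$ be a positive proposal density on $\Omega$, generated from uniform inputs by $\Psi_\theta:(0,1)^d\to\Omega$. Put
$$w_\theta=\pi/\kappa_\theta,\qquad g_\theta=w_\theta\,(f-\mu),\qquad \gamma_\theta=g_\theta\circ\Psi_\theta .$$
We omit $\theta$ when it is fixed. For a finite family $A$ of points, $\varphi(A)$ is the sum of $\varphi$ over $A$, and $\pi_A$ gives mass $w(y)/w(A)$ to $y\in A$. Points are labelled, so repeated values count as distinct.

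Starting from $x_0$, iteration $\ell=1,\dots,L$ has three steps.

1. Form the proposals $S_\ell=\Psi_{\theta_\ell}(Q_\ell)$ and the candidates $Y_\ell=S_\ell\cup\{x_{\ell-1}\}$.
2. Compute $H_\ell=\pi_{Y_\ell}(f)$ with the weights $w_{\theta_\ell}$.
3. Draw $M$ points from $\pi_{Y_\ell}$ by inversion, using $M$ *selection inputs* in $(0,1)$. Let $x_\ell$ be the last draw and $F_\ell$ the average of $f$ over the draws.

The MP-QMCMC and IS-MP-QMCMC estimators are
$$\hat\mu_M=\frac1L\sum_{\ell=1}^LF_\ell,\qquad \hat\mu_\infty=\frac1L\sum_{\ell=1}^LH_\ell .$$
For $M=\infty$, only $x_\ell$ is drawn and $F_\ell=H_\ell$.

These are Algorithms 5–7 of [SC18], with two conventions. The initial guess for $\mu$ gets no weight, as in their Section 4.2. Every tuple $u_t$ produces a proposal, and the selection inputs are supplied separately.

### 3.2 Regularity conditions

**Assumption 1.** There is a $B\ge1$ such that, for all $\theta,\theta'\in\Theta$ and every nonempty subfamily $Q$ of the inputs:

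(a) $w_\theta\le B$ and $|f-\mu|\le B$ at $x_0$ and at every point $\Psi_{\theta'}(u_t)$;

(b) $|Q(w_\theta\circ\Psi_\theta)-1|\le BD(Q)$ and $|Q\gamma_\theta|\le BD(Q)$;

(c) $|Q(\gamma_\theta-\gamma_{\theta'})|\le B|\theta-\theta'|D(Q)$.

We call a model *regular* if it has one of the following forms.

**(R1)** The proposal is fixed, $w$ and $f$ are bounded, and $w\circ\Psi$ and $\gamma$ have bounded Hardy–Krause variation.

**(R2)** The proposals are Gaussian on $\Omega=\mathbb R^d$, with $\Psi_\theta(u)=\nu+\beta\Sigma^{1/2}\Phi^{-1}(u)$. Here $\beta>0$ is fixed and $\Sigma^{1/2}$ is the Cholesky factor. Moreover:

* $\theta=(\nu,\Sigma)$ ranges over a product of compact convex sets of vectors and of positive definite matrices, possibly a single point;
* $f$ and $w_\theta$ are $C^{d+1}$, and they and their derivatives up to order $d+1$ are $O(e^{\varepsilon|x|^2})$, uniformly in $\theta$;
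* the inputs lie in $[n^{-c},1-n^{-c}]^d$ for a fixed $c\ge1$.

The last condition holds for large $n$ if generator outputs are placed at the midpoints of their cells.

**Lemma 3.1.** *In a regular model, Assumption 1 holds with $B=O(n^\varepsilon)$. Under (R1) it holds with constant $B$.*

*Proof.* See Appendix B.1. ∎

For polynomial $f$, (R2) covers a Gaussian target whenever $\beta^2\Sigma$ dominates its covariance. It covers Bayesian logistic regression whenever $\beta^2\Sigma$ dominates the covariance of the Gaussian prior.

It also allows unbounded weights, as for $\pi=\mathcal N(0,1)$ and $\kappa=\mathcal N(1,1)$. Such a sampler has no coupling region. Indeed, for any given inputs, every draw returns the current point once its weight is large enough.

### 3.3 A second-order error bound

**Lemma 3.2.** *Let Assumption 1 hold, and let the selection inputs and the $\theta_\ell\in\Theta$ be arbitrary. For $\theta_*\in\Theta$ put $\tau^2=L^{-1}\sum_\ell|\theta_\ell-\theta_*|^2$. Then $|H_\ell-\mu|\le6B^2\delta_\ell$, and*
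$$|\hat\mu_\infty-\mu|\le BD_n+\frac{B^2}N+18B^3\bar\delta^2+B\tau\bar\delta .$$

*Proof.* We have $H_\ell-\mu=a_\ell/b_\ell$, where
$$a_\ell=Q_\ell\gamma_{\theta_\ell}+\frac{g_{\theta_\ell}(x_{\ell-1})}N,\qquad b_\ell=Q_\ell(w_{\theta_\ell}\circ\Psi_{\theta_\ell})+\frac{w_{\theta_\ell}(x_{\ell-1})}N .$$
Since $1/N\le2\delta_\ell$, we get $|a_\ell|\le3B^2\delta_\ell$ and $|b_\ell-1|\le3B\delta_\ell$. Also $|a_\ell/b_\ell|\le B$, because $H_\ell$ is an average of values of $f$. Now use
$$\frac ab=a-\frac ab(b-1)=a-a(b-1)+\frac ab(b-1)^2. \tag{1}$$
The first equality gives the bound on $|H_\ell-\mu|$. The second gives
$$|H_\ell-\mu-Q_\ell\gamma_{\theta_\ell}|\le B^2/N+18B^3\delta_\ell^2. \tag{2}$$
Average over $\ell$. By (c) and Cauchy–Schwarz, replacing each $\theta_\ell$ by $\theta_*$ costs at most $B\tau\bar\delta$. Finally, $L^{-1}\sum_\ell Q_\ell\gamma_{\theta_*}$ is the average of $\gamma_{\theta_*}$ over all inputs, so its modulus is at most $BD_n$. ∎

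## 4 MP-QMCMC with Linear Driving Sequences

In the asymptotic statements of this section, $d$ and $r$ are fixed.

### 4.1 Convergence rate

**Theorem 4.1 (Rate for linear generators).** *Let the proposal be fixed, let Assumption 1 hold, and let the inputs be a linear driving sequence with $r$ breaks. For all $L,N\ge1$ and all selection inputs,*
$$|\hat\mu_\infty-\mu|\le C_{d,r}B^3\Big(D_q+\frac{\Lambda^{2d+2}}N\Big).$$
*For finite $M$, the same bound holds for $\hat\mu_M$ after adding $2BN\eta$, where $\eta$ is the largest discrepancy of the selection inputs of one iteration.*

*In particular, for a regular model and good generators,*
$$|\hat\mu_\infty-\mu|^2=O(L^2n^{-2+\varepsilon}).$$
*This is $O(n^{-2+\varepsilon})$ if $L$ is fixed, and more generally if $L=n^{o(1)}$.*

*Proof.* Insert Lemma 2.2 into Lemma 3.2 with $\tau=0$, and use $D_q^2\le D_q$. The value of $f$ at a drawn point is a step function of the selection input, with integral $H_\ell$ and variation at most $2BN$. Hence $|F_\ell-H_\ell|\le2BN\eta$. The last claim follows from Lemma 3.1 and $n\le q\le(r+2)n$. ∎

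The theorem needs equidistribution only in dimension $d$, although one iteration consumes $Nd$ numbers.

### 4.2 Adaptive IS-MP-QMCMC

Under (R2), let $\tilde\nu_\ell$ be the mean of $\pi_{Y_\ell}$, and let $\tilde\Sigma_\ell$ be its second moment about $\nu_{\ell+1}$. Update
$$\nu_{\ell+1}=\operatorname{Proj}\frac{\ell\nu_\ell+\tilde\nu_\ell}{\ell+1},\qquad \Sigma_{\ell+1}=\operatorname{Proj}\frac{\ell\Sigma_\ell+\tilde\Sigma_\ell}{\ell+1}. \tag{3}$$
This is the adaptation of [SC18, Algorithm 7], kept in $\Theta$ by Euclidean projection.

**Theorem 4.2 (Rate under adaptation).** *Assume (R2), and suppose that $\Theta$ contains the pair $\theta_*$ formed by the mean and covariance of $\pi$. For linear driving sequences from good generators, and all selection inputs,*
$$|\hat\mu_\infty-\mu|\le C_\varepsilon n^\varepsilon\Big(\frac Ln+\frac{|\theta_1-\theta_*|}{\sqrt n}\Big).$$

*Proof.* See Appendix B.2. ∎

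A pilot importance sampling run with $N$ IID proposals gives $|\theta_1-\theta_*|=O_P(N^{-1/2})$. It therefore recovers the rate of Theorem 4.1, in probability, at the cost of one more iteration.

### 4.3 Lower bounds

**Proposition 4.3.** *Assume (R1), with $f$ not almost everywhere constant. Let $N\to\infty$ and $L\ge2$, and take deterministic inputs with $\bar\delta\to0$.*

*(i) For some $c>0$ and all large $N$, there are selection inputs with $|\hat\mu_\infty-\mu|\ge cL/n$.*

*(ii) If the selection inputs are IID uniform and $L\le N^k$ for a fixed integer $k$, then*
$$\operatorname{Var}(\hat\mu_\infty)\ge\frac{L-1}{n^2}\big(\operatorname{Var}_\pi(g)-o(1)\big),\qquad \operatorname{Var}_\pi(g)>0 .$$

*Proof.* See Appendix B.3. ∎

By Lemma 2.2, this applies to good generators whenever $2\le L\le N^k$. In that range Theorem 4.1 is sharp up to $n^\varepsilon$. With IID selection inputs, the MSE is $n^{-2+o(1)}$ if and only if $L=n^{o(1)}$.

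## 5 MP-QMCMC with Shuffled Driving Sequences

In this section the selection inputs are IID uniform and independent of the shuffle.

### 5.1 The mean squared error

Fix the proposal. Let $A_0$ consist of $x_0$ and all $n$ proposals; this family does not depend on the shuffle. Write $\langle\cdot\rangle$ for the unweighted average over $A_0$, and set
$$\mu_0=\pi_{A_0}(f),\qquad w_0=w/\langle w\rangle,\qquad g_0=w_0(f-\mu_0),$$
$$\varsigma_0^2=\langle w_0(f-\mu_0)^2\rangle,\qquad \sigma_0^2=\langle w_0g_0^2\rangle+\langle g_0^2\rangle\langle(w_0-1)^2\rangle .$$
Let $B_0\ge1$ bound $w_0$ and $|f-\mu_0|$ on $A_0$. The next theorem needs neither smoothness nor any relation between $L$, $M$ and $N$.

**Theorem 5.1 (MSE for shuffled inputs).** *There are absolute constants $C,c$ such that, for all $L,N\ge1$ and $1\le M\le\infty$,*
$$\Big|\mathbb E(\hat\mu_M-\mu_0)^2-\frac{\varsigma_0^2}{LM}-\frac{(L-1)\sigma_0^2}{n^2}\Big|\le\frac{CB_0^c}{\sqrt N}\Big(\frac1{LM}+\frac{L-1}{n^2}\Big).$$
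*Under Assumption 1 we also have $|\mu_0-\mu|\le6B^2D_n$.*

*Proof.* See Appendices C.1–C.3. ∎

For fixed $N$ and $M$, which is the regime of [SC18, Theorem 5.1], this gives an MSE of $O(L^{-1}+D_n^2)$ under (R1) as $D_n\to0$. When $N$ grows as well, we obtain the constant.

**Corollary 5.2.** *Consider a regular model with a fixed proposal and with $f$ not almost everywhere constant. Suppose that $D_n=O(n^{-1+\varepsilon})$ and $\min(L,N)\ge n^\zeta$ for a fixed $\zeta>0$. Then, uniformly in $M$,*
$$\mathbb E(\hat\mu_M-\mu)^2=(1+o(1))\Big(\frac{\operatorname{Var}_\pi(f)}{LM}+\frac{\sigma^2}{nN}\Big),\qquad \sigma^2=\pi(g^2)+\kappa(g^2)\operatorname{Var}_\kappa(w).$$
*Moreover, $\sqrt{nN}(\hat\mu_\infty-\mu)\to\mathcal N(0,\sigma^2)$ in distribution.*

*Proof.* See Appendix C.4. ∎

So $M=N$ gives the Monte Carlo rate, while importance sampling gains a factor of order $N$. The reductions in [SC18, Table 2] also grow roughly in proportion to $N$, although they were obtained with a shift register generator.

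### 5.2 The cost of adaptation

Let $\theta_\ell^\circ$ be the deterministic sequence obtained from $\theta_1$ by using $\pi$ instead of $\pi_{Y_\ell}$ in (3). Put $\bar\gamma=L^{-1}\sum_\ell\gamma_{\theta_\ell^\circ}$ and $v=L^{-1}\sum_\ell\int(\gamma_{\theta^\circ_\ell}-\bar\gamma)^2$.

**Proposition 5.3.** *Assume (R2), the adaptation (3), and shuffled inputs with $D_n=O(n^{-1+\varepsilon})$. Fix $\theta_1$ and $L\ge2$. If $v>0$, then $\sqrt n(\hat\mu_\infty-\mu)\to\mathcal N(0,v)$ in distribution as $N\to\infty$.*

*Proof.* See Appendix C.5. ∎

For example, take $\pi=\mathcal N(0,1)$, $f(x)=x$, $\beta=1$, $\Theta=[-1,1]\times[1,2]$ and $\theta_1=(1,1)$. Then $\theta_2^\circ=(1/2,9/8)$. The functions $\gamma_{\theta_1}$ and $\gamma_{\theta_2^\circ}$ change sign at different points, so $v>0$. Here the squared error is $O(n^{-2+\varepsilon})$ on average without adaptation, and of order $n^{-1}$ with it.

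## 6 Discussion and Conclusions

### 6.1 Contributions

For independent proposals, we have turned the consistency theorem of [SC18] into finite sample error bounds, which also cover samplers with no coupling region. The bounds prove the observed rate for the driving sequences used in practice. They also show when it holds: the sample size should grow through $N$, and adaptation should start from a pilot estimate.

### 6.2 Further research directions

Our results do not cover every kernel with a coupling region, and Theorem 4.1 is false for general state-dependent proposals. To see the latter, take $\pi=\mathcal N(0,1)$, $f(x)=x$ and $L=1$. Use unit variance random walk proposals around an auxiliary point $z$, as in [SC18], so that the weights are proportional to $\pi$. As $D_n\to0$, the estimate converges to $z/2$ rather than $0$. Infinite proposal limits of such samplers are studied in [GHKM26].

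For linear generators with IID selection inputs and growing $L$, we have only placed the MSE between $cL/n^2$ and $L^2n^{-2+\varepsilon}$. Corollary 5.2 suggests that the lower bound is the typical order. This remains open.

## A Proofs for Linear Driving Sequences, Section 2.2

We first need a mean value bound over disjoint stretches of the period. Analogous bounds appear in [HB12] for multiplicative characters and in [BH12] for Kloosterman sums.

**Lemma A.1.** *Let $\chi$ be a nontrivial additive character of $\mathbb F_q$, and put $T_h(z)=\sum_{0\le i<h}\chi(a^iz)$. If the elements $a^iz$ with $z\in Z$ and $0\le i<h$ are all distinct, then*
$$\Big(\sum_{z\in Z}|T_h(z)|^2\Big)^{1/2}\le(2+\log_2h)\sqrt q .$$

*Proof.* We may assume that $Z\ne\emptyset$, so $a$ has order at least $h$. Orthogonality gives $\sum_{z\in\mathbb F_q}|T_j(z)|^2=qj$ for $j\le h$.

Let $2^J\le h<2^{J+1}$. Since $T_h(z)-T_h(a^jz)=T_j(z)-T_j(a^hz)$, telescoping the averages $2^{-k}\sum_{i<2^k}T_h(a^iz)$ over $k$ yields
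$$T_h(z)=2^{-J}\sum_{i<2^J}T_h(a^iz)+\sum_{k<J}2^{-k-1}\sum_{i<2^k}\big[T_{2^k}(a^iz)-T_{2^k}(a^{h+i}z)\big].$$
Apply Cauchy–Schwarz in $i$ and use the distinctness hypothesis. The first term has $\ell^2(Z)$ norm at most $(2^{-J}qh)^{1/2}\le\sqrt{2q}$. Each of the other $2J$ terms has norm at most $\sqrt q/2$. ∎

*Proof of Lemma 2.2.* The inputs arise from the full point set by deleting at most $L+r$ points and altering at most $r$. Hence $D_n\le D_q+(L+2r)/n$, which gives the first bound.

Let $U_\ell(\chi)$ be the sum of $\chi(z_t)$ over block $\ell$, and let $r_\ell$ be the number of breaks in that block. The blocks with breaks split into at most $2r$ geometric progressions in total. Apply Lemma A.1 to each of these, and once to all the other blocks together. For nontrivial $\chi$ this gives
$$\Big(\sum_\ell|U_\ell(\chi)|^2\Big)^{1/2}\le(2r+1)\Lambda\sqrt q. \tag{4}$$

Restricting the star discrepancy to boxes with corners in $q^{-1}\mathbb Z^d$ changes it by at most $d/q$. Expand the indicator of each side of such a box in characters of $\mathbb Z/q\mathbb Z$, or in Walsh functions. The coefficient with index $h$ has modulus at most $\rho(h)$, whatever the box. Here $\rho(0)=1$, and:

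* for prime $q$, $\rho(h)=1/(2|h|)$ when $0<|h|\le q/2$;
* for $q=2^m$, $\rho(h)=2^{-i}$ for the $2^{i-1}$ Walsh functions whose last active digit is the $i$th, $1\le i\le m$.

In both cases $\sum_h\rho(h)\le\Lambda$. Put $\rho(\mathbf h)=\prod_j\rho(h_j)$. By linearity, the product character with index $\mathbf h$, composed with $\Xi$, is a unimodular constant times an additive character $\chi_{\mathbf h}$ of $\mathbb F_q$. The terms with trivial $\chi_{\mathbf h}$ sum to the average of the box indicator over the full point set. Therefore
$$\delta_\ell\le D_q+\frac dq+\frac{r_\ell}N+\frac1N\sum_{\mathbf h:\,\chi_{\mathbf h}\ne1}\rho(\mathbf h)|U_\ell(\chi_{\mathbf h})| .$$
Minkowski's inequality, (4) and $n\le q\le(r+2)n$ give the bound on $\bar\delta$. ∎

*Proof of Lemma 2.3.* The same expansion shows that $D_q$ is at most $d/q$ plus the sum of $\rho(\mathbf h)$ over those $\mathbf h\ne0$ with $\chi_{\mathbf h}$ trivial. Triviality means that $\alpha$ is a root of $\sum_jh_jX^{j-1}$ in the congruential case, or of $\sum_{j,i}h_{j,i}X^{(j-1)s+i-1}$ in the shift register case. Both polynomials are nonzero of degree less than $ds$; for the second this uses $s\ge m$. There are at least $cq/\Lambda$ primitive elements. So the mean of $D_q$ over them is at most $C_d\Lambda^{d+2}/q$, and Markov's inequality finishes the proof. ∎

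## B Proofs for Sections 3 and 4

### B.1 Proof of Lemma 3.1

Under (R1), apply the Koksma–Hlawka inequality. Under (R2) we use the boundary growth argument of [Owe06].

Put $t_j=\min(u_j,1-u_j)$ and $z_j=\Phi^{-1}(u_j)$. Then $z_j^2\le2\log(1/t_j)$ and $dz_j/du_j\le2/t_j$. The first inequality gives (a).

Let $\varphi$ be one of $w_\theta\circ\Psi_\theta$, $\gamma_\theta$ and $(\gamma_\theta-\gamma_{\theta'})/|\theta-\theta'|$. Their integrals are $1$, $0$ and $0$. The derivative $\partial_\theta w_\theta$ is $w_\theta$ times a polynomial with bounded coefficients, and $\Theta$ is convex. Hence $\varphi$, as a function of $z$, is $O(e^{\varepsilon|z|^2})$ together with its derivatives up to order $d$. For every $I\subset\{1,\dots,d\}$, the mixed derivative in the variables $u_j$, $j\in I$, therefore satisfies
$$|\partial_I\varphi(u)|\le C_\varepsilon\prod_jt_j^{-\varepsilon-\mathbf 1\{j\in I\}} .$$

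Define $\varphi^\flat$ by clamping each coordinate to $[n^{-c},1-n^{-c}]$ before applying $\varphi$. It agrees with $\varphi$ on the inputs. Integrating the last display gives
$$V_{HK}(\varphi^\flat)=O(n^{cd\varepsilon}),\qquad \int|\varphi-\varphi^\flat|=O(n^{-c(1-\varepsilon)}).$$
Since $n^{-c}\le2D(Q)$, the Koksma–Hlawka inequality gives (b) and (c). ∎

### B.2 Proof of Theorem 4.2

Write $\theta_*=(\nu_*,\Sigma_*)$. Lemmas 3.1 and 3.2 also apply when $f$ is replaced by an entry of $y$ or of $(y-\nu_*)(y-\nu_*)^T$. Since $\Theta$ is bounded, they give
$$|\tilde\nu_\ell-\nu_*|\le Cn^\varepsilon\delta_\ell,\qquad |\tilde\Sigma_\ell-\Sigma_*|\le Cn^\varepsilon\delta_\ell+C|\nu_{\ell+1}-\nu_*| .$$
Projection does not increase the distance to $\nu_*$. By induction in (3),
$$|\nu_\ell-\nu_*|\le\frac1\ell\Big(|\nu_1-\nu_*|+\sum_{k<\ell}|\tilde\nu_k-\nu_*|\Big),$$
and likewise for $\Sigma_\ell$. Hardy's inequality states that $\sum_\ell(\ell^{-1}\sum_{k\le\ell}c_k)^2\le4\sum_kc_k^2$. Applying it first to the means and then to the covariances gives
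$$\tau\le C|\theta_1-\theta_*|/\sqrt L+Cn^\varepsilon\bar\delta .$$
By Lemma 2.2, $\bar\delta=O(n^\varepsilon N^{-1/2})$ and $D_n=O(n^\varepsilon/N)$. Lemma 3.2 completes the proof. ∎

### B.3 Proof of Proposition 4.3

Since $\kappa(g)=0$ and $g$ does not vanish almost everywhere, $\operatorname{Var}_\pi(g)>0$.

For (i), take $k=0$ in what follows. Call $\ell\in\{1,\dots,L-1\}$ *typical* if $\delta_j\le\bar\delta^{1/2}$ for all $\ell\le j\le\min(L,\ell+k+2)$. At most $L\bar\delta$ blocks violate this bound, so all but $o(L)$ indices are typical.

Write $H_{\ell+1}(y)=\pi_{S_{\ell+1}\cup\{y\}}(f)$. For typical $\ell$ we have $g(S_{\ell+1})=o(N)$ and $w(S_{\ell+1})=N+o(N)$. Thus, uniformly in $y$ and $y'$,
$$N\big(H_{\ell+1}(y)-H_{\ell+1}(y')\big)=g(y)-g(y')+o(1). \tag{5}$$
Functions of bounded variation are Riemann integrable, and so are their products. The variances of $g$ under $\pi_{S_\ell}$ and $\pi_{Y_\ell}$ therefore tend to $\operatorname{Var}_\pi(g)$, uniformly over typical $\ell$ and over $x_{\ell-1}$.

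(i) In one run, select each $x_\ell\in S_\ell$ to maximise $H_{\ell+1}$. In another, select it to minimise $H_{\ell+1}$. Every term of the first estimate is at least the corresponding term of the second. By (5), the gap is at least $c'/N$ for typical $\ell$. The estimates thus differ by at least $c''/N$, and one of them has error at least half of this.

(ii) Put $R_\ell(y)=\sum_{j>\ell}\mathbb E[f(x_j)\mid x_\ell=y]$. The Doob martingale of $\sum_jH_j$ gives
$$L^2\operatorname{Var}(\hat\mu_\infty)=\sum_{\ell=1}^{L-1}\mathbb E\operatorname{Var}\big(R_\ell(x_\ell)\mid x_{\ell-1}\big).$$
The kernel $y\mapsto\pi_{S_j\cup\{y\}}$ dominates $\frac{w(S_j)}{B+w(S_j)}\pi_{S_j}$. It therefore contracts total variation by the factor $B/(B+w(S_j))$.

For typical $\ell$, it follows that the $j$th term of $R_\ell$ has oscillation $O(N^{-\min(j-\ell,\,k+2)})$. As $L\le N^k$, the function $R_\ell-H_{\ell+1}$ has oscillation $O(N^{-2})$. By (5), each typical $\ell$ contributes $(\operatorname{Var}_\pi(g)+o(1))/N^2$ to the sum. ∎

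## C Proofs for Shuffled Driving Sequences, Section 5

In C.1–C.3, put $B=2B_0$. The notation $O(t)$ hides a factor $CB^c$ with absolute $C$ and $c$. For a random variable, $O_*(t)$ means that its $L^p$ norm is at most $C_pB^{c_p}t$ for every $p<\infty$. Such bounds multiply, by Hölder's inequality.

We use two facts about sampling without replacement.

* If $Z$ is the sum of a uniform sample of size $j$ from numbers in $[-b,b]$, then $\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp(-t^2/(2jb^2))$ [Hoe63].
* Permute a list of numbers uniformly, and take nonnegative nonincreasing functions of disjoint sets of positions. The expectation of their product is at most the product of their expectations [JP83].

### C.1 The expected remaining sum

Let $A$ have $KN+1$ points and let $x\in A$. Run $K$ iterations from $x$, with $A\setminus\{x\}$ in random order as the proposals. Denote the states by $X_k$, and put
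$$V(A,x)=\mathbb E\sum_{k=1}^Kf(X_k).$$
This is also the expected sum of the $H_k$, and of the $F_k$. After the first iteration, let $A'$ consist of $X_1$ and the unused proposals.

The first lemma is a finite population version of the invariance used in [Tje04, CST+22].

**Lemma C.1.** $\sum_{x\in A}\pi_A(x)V(A,x)=K\pi_A(f)$.

*Proof.* We use induction on $K$, the case $K=0$ being trivial. Draw the starting point from $\pi_A$. For $y\in Y$, the probability that the first candidate set is $Y$ and that $X_1=y$ is
$$\sum_{x\in Y}\frac{w(x)}{w(A)}\binom{KN}{N}^{-1}\frac{w(y)}{w(Y)}=\binom{KN}N^{-1}\pi_A(y).$$
The map $(Y,y)\mapsto(A',y)$ is a bijection onto the pairs with $y\in A'\subset A$ and $|A'|=(K-1)N+1$. Hence $X_1\sim\pi_A$, and $X_1\sim\pi_{A'}$ given $A'$. By the induction hypothesis, the required sum is $\mathbb Ef(X_1)+(K-1)\mathbb E\pi_{A'}(f)=K\pi_A(f)$. ∎

Call $A$ *standard* if $\langle w\rangle_A=1$, $\pi_A(f)=0$, and $w,|f|\le B$ on $A$. In that case put $g=wf$. Define $\varsigma_A^2$ and $\sigma_A^2$ as in Section 5.1, with $A$ in place of $A_0$.

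Let $A$ be standard with $K\ge2$. Remove at most two fixed points, and let $S$ be a uniform subset of the rest, of size $N$ or $N-1$. By Hoeffding's inequality,
$$\varphi(S)=N\langle\varphi\rangle_A+O_*(N^{1/2})\quad\text{whenever }\varphi=O(1). \tag{6}$$
In particular, $G=g(S)$ and $W=w(S)-N$ are $O_*(N^{1/2})$. Let $E$ consist of one or two further points of $A$, which may depend on $S$. The first and second equalities in (1) give, in turn,
$$\pi_{S\cup E}(\varphi)=\pi_A(\varphi)+O_*(N^{-1/2}), \tag{7}$$
$$\pi_{S\cup E}(f)=\frac{G+g(E)}N-\frac{GW}{N^2}+O_*(N^{-3/2}). \tag{8}$$

**Lemma C.2.** *If $A$ is standard, then $V(A,x)=O(N^{-3/2})$, uniformly in $K$ and $x$.*

*Proof.* If $K\le1$, then $V=0$. If $KN<4B$, the bound $|V|\le KB$ suffices. In the remaining case, Lemma C.1 reduces the claim to bounding $V(A,x)-V(A,x')$ for $x\neq x'$. Note that the mean weight on $A\setminus\{x,x'\}$ is at least $1/2$.

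Give the run from $x'$ the same order of proposals as the run from $x$, but with $x'$ replaced by $x$. Condition on the index $J$ of the block in which this replacement occurs. If $J=1$, the two runs have the same first candidate set and the same later blocks, so the difference vanishes.

Let $J\ge2$. Let $S_k^\circ$ be the part of block $k$ that is common to both runs, and put
$$\rho_k=\frac{2B}{2B+w(S_k^\circ)} .$$
Given the blocks, let $d_k$ be the total variation distance between the laws of the states $X_k$ and $X_k'$. At step $k$, both kernels dominate $(1-\rho_k)\pi_{S_k^\circ}$, and they coincide if $k\ne J$. Hence
$$d_k\le\rho_1\cdots\rho_k\quad(k<J),\qquad d_k\le\rho_J\cdots\rho_k\quad(k\ge J).$$

Since $\rho_k\le4B/N+\mathbf 1\{w(S_k^\circ)<N/2\}$, (6) gives $\mathbb E\rho_k=O(1/N)$. For $k\ne J$, a uniformly chosen $y\in S_k^\circ$ satisfies $1-\rho_k\ge w(y)/(3B)$, so also $\mathbb E\rho_k\le1-1/(6B)$. Apply the product inequality, with the first bound for the first two factors and the second bound for the others. Summing two geometric series gives
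$$\sum_{k\notin\{1,J\}}\mathbb Ed_k=O(N^{-2}).$$
These iterations therefore contribute $O(N^{-2})$ to the difference.

For the other two iterations use (8). In iteration $1$ the sets $E$ of the two runs are $\{x\}$ and $\{x'\}$. In iteration $J$ they are $\{X_{J-1},x'\}$ and $\{X'_{J-1},x\}$. The terms in $G$, $W$, $g(x)$ and $g(x')$ cancel, leaving
$$N^{-1}\mathbb E\big[g(X_{J-1})-g(X'_{J-1})\big]+O(N^{-3/2}).$$
The expectation is $O(1/N)$, because $d_{J-1}\le\rho_1$. ∎

### C.2 The variance of one iteration

**Lemma C.3.** *Let $A$ be standard with $K\ge2$, start from any $x\in A$, and put $\Delta=H_1+(K-1)\pi_{A'}(f)$. Then*
$$\Delta=O_*(1/N),\qquad N^2\,\mathbb E\Delta^2=\sigma_A^2+O(N^{-1/2}).$$

*Proof.* Let $S$ be the first block and $X=X_1$. We have $(K-1)\pi_{A'}(f)=a/b$, where
$$a=\frac{-G-g(x)+g(X)}N,\qquad b-1=\frac{-W+O(1)}{(K-1)N}.$$
Since $|a/b|\le(K-1)B$, the first equality in (1) gives $a/b=O_*(N^{-1/2})$. The second then gives
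$$\frac ab=a-\frac{GW}{(K-1)N^2}+O_*(N^{-3/2}).$$
Add (8) with $E=\{x\}$, and put $\lambda=1-1/K$. This yields
$$N\Delta=g(X)-\frac{GW}{\lambda N}+O_*(N^{-1/2}). \tag{9}$$
The first claim follows, and so does the second if $N<4$.

Let $N\ge4$ and $R=KN$. Centre $g$ and $w$ over the $R$ points of $A\setminus\{x\}$ to obtain $\tilde g$ and $\tilde w$. Their sums over $S$ are $G+O(1)$ and $W+O(1)$. With $c_A=\langle gw\rangle_A$, the covariance formula for sampling without replacement gives
$$\mathbb E[GW]/N=\lambda c_A+O(N^{-1/2}).$$

For the fourth moment, put $\Gamma=\sum\tilde g^2\sum\tilde w^2+2(\sum\tilde g\tilde w)^2$. Sum the products $\tilde g_i\tilde g_j\tilde w_k\tilde w_l$ over quadruples with exactly $1,2,3,4$ distinct indices. As $\sum\tilde g=\sum\tilde w=0$, the four sums are
$$O(R),\qquad\Gamma+O(R),\qquad-2\Gamma+O(R),\qquad\Gamma+O(R).$$
For $j\le4$, any $j$ given distinct points lie in $S$ with probability $K^{-j}+O(1/(KR))$. Hence
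$$\mathbb E[\tilde g(S)^2\tilde w(S)^2]=(K^{-2}-2K^{-3}+K^{-4})\Gamma+O(N),$$
and so
$$\mathbb E[G^2W^2]/N^2=\lambda^2\big(\langle g^2\rangle_A\langle(w-1)^2\rangle_A+2c_A^2\big)+O(N^{-1/2}).$$

By (7), the conditional means of $g(X)$ and $g(X)^2$ given $S$ are $c_A$ and $\langle wg^2\rangle_A$, up to $O_*(N^{-1/2})$. Squaring (9) therefore gives
$$N^2\mathbb E\Delta^2=\langle wg^2\rangle_A-2c_A^2+\langle g^2\rangle_A\langle(w-1)^2\rangle_A+2c_A^2+O(N^{-1/2}),$$
which is the second claim. ∎

### C.3 Proof of Theorem 5.1

The bound on $|\mu_0-\mu|$ is the first claim of Lemma 3.2 for a single block of length $n$. For the main claim, replace $w$ by $w_0$ and $f$ by $f-\mu_0$.

Let $A_\ell$ consist of $x_\ell$ and the proposals not yet used after iteration $\ell$. Given the history, these proposals are in uniformly random order. Put
$$e_\ell=V(A_\ell,x_\ell)-(L-\ell)\pi_{A_\ell}(f),$$
$$\Delta_\ell=H_\ell+(L-\ell)\pi_{A_\ell}(f)-(L-\ell+1)\pi_{A_{\ell-1}}(f).$$
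Note that $e_{L-1}=e_L=\Delta_L=0$. The Doob martingale of $\sum_kF_k$ is $\sum_{k\le\ell}F_k+V(A_\ell,x_\ell)$. Thus
$$L\hat\mu_M=e_0+\sum_{\ell=1}^L\xi_\ell,\qquad\xi_\ell=(F_\ell-H_\ell)+\Delta_\ell+e_\ell-e_{\ell-1}, \tag{10}$$
where $e_0$ is deterministic and the $\xi_\ell$ are martingale differences.

Let $K=L-\ell\ge1$. The unused proposals form a uniform subset of size $KN$. By Hoeffding's inequality, the average over $A_\ell$ of each fixed monomial $w^if^j$ differs from its average over $A_0$ by $O_*((KN)^{-1/2})$.

In particular, the indicator of the event $\langle w\rangle_{A_\ell}<1/2$ is $O_*((KN)^{-3})$. Both $e_\ell$ and $\Delta_{\ell+1}$ are always $O(K)$, so this event contributes $O_*(N^{-3})$ to them.

Outside this event, rescaling $w$ and shifting $f$ makes $A_\ell$ standard, and changes neither $e_\ell$ nor $\Delta_{\ell+1}$. Moreover, $\varsigma_{A_\ell}^2$ and $\sigma^2_{A_\ell}$ are fixed polynomials in the monomial averages and in $1/\langle w\rangle_{A_\ell}$. There they differ from $\varsigma_0^2$ and $\sigma_0^2$ by $O_*(N^{-1/2})$. Lemmas C.2 and C.3 now give
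$$e_\ell=O_*(N^{-3/2}),\qquad\Delta_\ell=O_*(N^{-1}),$$
$$N^2\,\mathbb E[\Delta_\ell^2\mid\text{history up to }\ell-1]=\sigma_0^2+O_*(N^{-1/2})\qquad(\ell<L). \tag{11}$$

Given the history and $Y_\ell$, the $M$ draws are independent. So by (7), or by $Y_L=A_{L-1}$ when $\ell=L$,
$$\mathbb E(F_\ell-H_\ell)^2=\frac{\mathbb E\operatorname{Var}_{\pi_{Y_\ell}}(f)}M=\frac{\varsigma_0^2+O(N^{-1/2})}M .$$
Since $\Delta_\ell$ depends on the draws only through the last one,
$$\mathbb E[(F_\ell-H_\ell)\Delta_\ell]=M^{-1}\mathbb E[(f(x_\ell)-H_\ell)\Delta_\ell]=O\big(1/(MN)\big).$$
By Cauchy–Schwarz, the terms of $\mathbb E\xi_\ell^2$ that involve $e_\ell-e_{\ell-1}$ are $O(M^{-1/2}N^{-3/2}+N^{-5/2})$. For $\ell<L$ we conclude that
$$\mathbb E\xi_\ell^2=\frac{\varsigma_0^2}M+\frac{\sigma_0^2}{N^2}+O\Big(\frac1{\sqrt N}\Big(\frac1M+\frac1{N^2}\Big)\Big).$$
Finally, $\xi_L=F_L-H_L$, and $e_0^2$ is $O(N^{-3})$ and vanishes if $L=1$. Summing the second moments in (10) and dividing by $L^2$ proves the theorem. ∎

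### C.4 Proof of Corollary 5.2

Each average $\langle w^if^j\rangle$ converges to $\kappa(w^if^j)$. Under (R1) this holds because $w\circ\Psi$ and $f\circ\Psi=\mu+\gamma/(w\circ\Psi)$ are bounded and almost everywhere continuous. Under (R2) it follows from the argument of B.1 applied to $w^if^j$. Hence
$$\varsigma_0^2\to\operatorname{Var}_\pi(f)>0,\qquad\sigma_0^2\to\sigma^2>0,$$
and we may take $B_0=O(n^\varepsilon)$.

Since $\min(L,N)\ge n^\zeta$, we have $B_0^c/\sqrt N\to0$ and $|\mu_0-\mu|^2=o(L/n^2)$. Theorem 5.1 gives the MSE.

For $M=\infty$, consider the martingale differences $N\xi_\ell/\sqrt L$. By (11), their conditional variances have a sum that tends to $\sigma^2$ in probability. Their fourth moments sum to $O(n^\varepsilon/L)\to0$. These two conditions imply that their sum converges in distribution to $\mathcal N(0,\sigma^2)$ [HH80, Corollary 3.1]. The terms $e_0$ and $\mu_0-\mu$ are negligible on this scale. ∎

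### C.5 Proof of Proposition 5.3

Hoeffding's inequality, with a union bound over boxes with corners in $N^{-1}\mathbb Z^d$, gives $\delta_\ell=O_P(N^{-1/2+\varepsilon})$. Apply the first claim of Lemma 3.2 to the first and second moments. Induction in (3) then gives $\theta_\ell-\theta_\ell^\circ=O_P(N^{-1/2+\varepsilon})$. By (2) and Assumption 1(b) and (c),
$$\hat\mu_\infty-\mu=\frac1L\sum_\ell Q_\ell(\gamma_{\theta_\ell^\circ}-\bar\gamma)+O_P(n^{-1+\varepsilon}).$$

Let $p_1,\dots,p_n$ be the unshuffled points, let $\varpi$ be the shuffle, and let $\ell(t)$ be the block containing $t$. The main term is $n^{-1}\sum_tc_{t,\varpi(t)}$, with $c_{t,j}=(\gamma_{\theta^\circ_{\ell(t)}}-\bar\gamma)(p_j)$. This array has zero column means, row means $O(n^{-1+\varepsilon})$, and entries $O(n^\varepsilon)$.

Let $\tilde c$ be the doubly centred array. The permutation sum has mean zero and variance $(n-1)^{-1}\sum_{t,j}\tilde c_{t,j}^2$. This equals $n(v+o(1))$, by the argument of B.1 applied to the squares. Hoeffding's combinatorial central limit theorem [Hoe51] gives asymptotic normality whenever $\max\tilde c_{t,j}^2$ is negligible compared with this variance. Since $v>0$, that is the case here. ∎
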